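# Quantum large deviations bounds for estimating convex risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately a law-invariant convex risk measure of a bounded loss can be estimated from $T$ quantum queries to a simulator of the loss. For every optimized certainty equivalent, including conditional value-at-risk, the minimax error at confidence $1-\delta\ge 3/4$ equals, up to universal constants, the Hellinger modulus of the risk measure at $\log(1/\delta)/T$. For coherent and for convex risk measures the same holds up to factors $\sqrt{\log T}$ and $\log T$, respectively. Examples depending on $T$ show that both factors are sharp. Only queries are counted, not gates.

*Keywords:* Conditional value-at-risk; Convex risk measure; Optimized certainty equivalent; Large deviations; Quantum Monte Carlo

## 1. Introduction

Conditional value-at-risk (CVaR) [19] belongs to two broad families: the coherent risk measures [1] and the optimized certainty equivalents (OCEs) [6]. Both are contained in the class of convex risk measures [11]. These quantities are usually computed by simulation, and the cost grows with the weight that the risk measure gives to rare losses.

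Brown [8] proved exponential deviation bounds for sample estimates of CVaR and, on one side, of any OCE, and asked whether such bounds are tight. Later work sharpened the bounds for CVaR [20] and treated wider classes [2,17]. All estimators based on independent samples face a common limit. Let $\omega_\mu(h)$ be the largest change in the risk measure $\mu$ between two laws at Hellinger distance at most $h$. Then $N$ samples cannot give a worst-case error of smaller order than $\omega_\mu(N^{-1/2})$ (see [10]).

A simulator that runs on a quantum computer is not subject to this limit. For the mean, $T$ runs do the work of $T^2$ samples [7,16,18]. Woerner and Egger [21] applied this idea to value-at-risk and CVaR. The closest result to ours is the recent paper [22]. It shows that estimating $\mathrm{CVaR}_\alpha$ to accuracy $\varepsilon$ takes $\Omega(\alpha^{-1/2}\varepsilon^{-1})$ queries, and it attains this with a logarithmic overhead. We know of no matching bounds for the three larger classes. A general convex risk measure depends nonlinearly on the whole distribution, so it is not evident that the quadratic gain survives.

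Our tools are a routine that returns a vector of expectations with Gaussian noise, at a cost free of the dimension, and the polynomial method [3]. Consider law-invariant risk measures, losses with finitely many values in $[0,1]$, $T$ queries and failure probability $\delta\le1/4$. With $r=T/\log(1/\delta)$ and universal constants throughout, we show the following:

1. For every OCE, the minimax error is of order $\omega_\mu(1/r)$, and this order has an explicit formula. For $\mathrm{CVaR}_\alpha$ and $\varepsilon$ below a universal constant, the optimal number of queries is $\Theta(\alpha^{-1/2}\varepsilon^{-1}\log(1/\delta))$.
2. For every convex risk measure, the minimax error lies between the orders $\omega_\mu(1/r)$ and $\log(2+r)\,\omega_\mu(1/r)$. For coherent risk measures the logarithm can be replaced by its square root. In each case one algorithm serves the whole class simultaneously.
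3. Both factors are sharp. For each large $T$, there are a convex and a coherent risk measure that attain them at $\delta=1/4$.

Thus every convex risk measure admits a nearly quadratic gain over all estimators based on samples, and every OCE admits a fully quadratic one. For some coherent risk measures, however, $T$ queries are worth strictly less than $T^2$ samples.

Below, $c$ and $C$ denote positive universal constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also universal.

## 2. Background

Losses are bounded random variables on a standard atomless probability space.

**Definition 2.1.** A *convex risk measure* is a convex, nondecreasing, law-invariant functional $\mu$ with $\mu(0)=0$ and $\mu(X+t)=\mu(X)+t$ for $t\in\mathbb R$. It is *coherent* if it is also positively homogeneous.

**Definition 2.2.** Let $\phi$ be closed and convex, with $\operatorname{dom}\phi\subseteq\mathbb R_+$ and $\min\phi=\phi(1)=0$, and let $\phi^*$ be its conjugate. The associated *OCE* is
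$$\mu_\phi(X)=\inf_v\{v+\mathbb E\,\phi^*(X-v)\}.$$
The choice $\phi^*(u)=u^+/\alpha$, with $\alpha\in(0,1]$, gives $\mathrm{CVaR}_\alpha$.

We write
$$L_X(\alpha)=\alpha\,\mathrm{CVaR}_\alpha(X)=\min_t\{\alpha t+\mathbb E(X-t)^+\}.$$
If $X=q(V)$, with $q$ nonincreasing and $V$ uniform on $[0,1]$, then $L_X(\alpha)=\int_0^\alpha q$. Every convex risk measure is a supremum of mixtures of CVaRs minus constants [15]. Hence
$$L_X\le L_Y\quad\Longrightarrow\quad\mu(X)\le\mu(Y).\tag{1}$$

For finitely supported laws with mass functions $p$ and $q$, we use the Hellinger angle $d_H=\arccos\sum\sqrt{pq}$. It lies between $\|\sqrt p-\sqrt q\|_2$ and twice that quantity.

**Definition 2.3.** The *local* and *global moduli* of $\mu$ are
$$\omega_\mu(X;h)=\sup\{|\mu(Y)-\mu(X)|:d_H(X,Y)\le h\},\qquad\omega_\mu(h)=\sup_X\omega_\mu(X;h),$$
where $X$ and $Y$ take finitely many values in $[0,1]$.

Subdividing the great-circle arc from $\sqrt p$ to $\sqrt q$, and using $\omega_\mu(\pi/2)=1$, gives
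$$\omega_\mu(th)\le\lceil t\rceil\,\omega_\mu(h),\qquad\omega_\mu(h)\ge h/3\quad\text{for }h\le1.\tag{2}$$
A Bernoulli($p$) loss is within distance $2\sqrt p$ of the zero loss, so its risk is at most $\omega_\mu(2\sqrt p)$.

We use the standard model of quantum simulation [13,16].

**Assumption 2.1.** The loss $X$ takes values in a known finite set $\mathcal V\subset[0,1]$. It is given by an unknown unitary $\mathcal O$ on $H=\mathbb C^{\mathcal V}\otimes\mathbb C^M$. Measuring the first register of $\psi=\mathcal O|0\rangle$ produces the law of $X$.

A *query* applies $\mathcal O$, $\mathcal O^{-1}$ or the identity, according to a control register. Operations that do not depend on $\mathcal O$ are free. We allow a separable workspace. The set of oracles is compact, so a finite-dimensional workspace approximates it arbitrarily well. Losses in $[0,U]$ are covered by passing to $X\mapsto\mu(UX)/U$.

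**Definition 2.4.** The *minimax error* $e_\mu(T,\delta)$ is the infimum of all $\varepsilon$ with the following property. For every $\mathcal V$ and $M$, some algorithm making at most $T$ queries returns $\hat\mu$ with $\mathbb P(|\hat\mu-\mu(X)|>\varepsilon)\le\delta$ for every $\mathcal O$.

We will call two known routines. Each fails with probability at most $\delta\le1/4$.

*Threshold test* (amplitude estimation [7]). Given $f:\mathcal V\to[0,B]$ and $0<\varepsilon\le B$, it makes $O(\sqrt{B/\varepsilon}\,\log(1/\delta))$ queries. It answers "large" only if $\mathbb Ef(X)>\varepsilon$, and "small" only if $\mathbb Ef(X)<2\varepsilon$.

*Quantile estimator* (Hamoudi [13]). Given $p\in(0,1)$, it makes $O(p^{-1/2}\log(1/\delta))$ queries. It returns $t$ with $\mathbb P(X>t)\le p$ and $\mathbb P(X\ge t)\ge c_0p$, where $c_0\in(0,1)$ is universal.

## 3. A bound for OCEs via Gaussian noise

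Our upper bounds rest on the following routine. Its scalar case has the same cost as the estimator of Kothari and O'Donnell [16]. Cornelissen et al. [9] estimate vector means with logarithmic overheads, which we must avoid. The proof combines Jordan's Fourier readout [14] with the catalyst construction of Belovs and Yolcu [5].

**Theorem 3.1.** *Let $Z:\mathcal V\to\mathbb R^n$ and $\sigma\ge1$. There is an algorithm making $O(\sigma)$ queries whose output is within total variation distance $1/100$ of $\mathcal N(\mathbb EZ(X),I_n)$ whenever $\mathbb E\|Z(X)\|_2^2\le\sigma^2$.*

**Proof.** Regard $Z$ as a vector of diagonal operators on $H$. Let $\mathcal K=L^2(\mathbb R^n,\mathcal N(0,I/4))$, with variable $y$, and let $\mathcal K'=\mathcal K\otimes L^2[0,1]$, with variables $(y,t)$. For a unit vector $\psi\in H$, put
$$m=\langle\psi,Z\psi\rangle,\qquad\chi_y=y\cdot(Z-m)\psi,\qquad R=I-2|\psi\rangle\langle\psi|.$$
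Define $\xi,\tau\in H\otimes\mathcal K$ and $v\in H\otimes\mathcal K'$ by
$$\xi(y)=\psi,\qquad\tau(y)=e^{iy\cdot m}\psi,\qquad v(y,t)=e^{ity\cdot m}\Big(\frac{\sqrt\sigma}{2}\psi+\frac{i}{\sqrt\sigma}\chi_y\Big).$$
Since $\chi_y\perp\psi$, the reflection $R$ changes the sign of the first term of $v$ and fixes the second. Under the moment condition, $\|v\|^2\le\sigma/2$.

Let primes refer to a second unit vector $\psi'$, and put $\Delta=y\cdot(m'-m)$. Then
$$\langle\psi,\chi'_y\rangle-\langle\chi_y,\psi'\rangle=-\Delta\langle\psi,\psi'\rangle,$$
and therefore
$$\begin{aligned}\langle v,v'\rangle-\langle Rv,R'v'\rangle&=\langle\psi,\psi'\rangle\,\mathbb E_y\int_0^1(-i\Delta)e^{it\Delta}\,dt\\&=\langle\psi,\psi'\rangle\,\mathbb E_y(1-e^{i\Delta})=\langle\xi,\xi'\rangle-\langle\tau,\tau'\rangle.\end{aligned}$$
Thus the families $\xi\oplus Rv$ and $\tau\oplus v$, indexed by $\psi$, have the same inner products. After adding an unused infinite-dimensional summand to $\mathcal K'$, we obtain a unitary $W$, independent of $\psi$, with $W(\xi\oplus Rv)=\tau\oplus v$.

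Take the direct sum of $N$ copies of $H\otimes\mathcal K$ and one copy of $H\otimes\mathcal K'$. In step $j=1,\dots,N$, apply $R$ to the last summand, at a cost of two queries. Then apply $W$ to the $j$th and last summands. Together these steps map $N^{-1/2}(\xi,\dots,\xi,v)$ to $N^{-1/2}(\tau,\dots,\tau,v)$.

Start instead from $N^{-1/2}(\xi,\dots,\xi,0)$, which costs one query. The result is within $2\|v\|/\sqrt N$ of $N^{-1/2}(\tau,\dots,\tau,0)$. For $N=\lceil2\cdot10^4\sigma\rceil$, this distance is at most $1/100$.

With respect to Lebesgue measure, the $\mathcal K$-factor of $\tau$ is proportional to $e^{-\|y\|^2+iy\cdot m}$. Its Fourier transform has squared modulus proportional to $e^{-\|z-m\|^2/2}$. Measuring $z$ gives the required output. □

In applications we analyze the exact Gaussian and add $1/100$ to the failure probability.

Now fix an OCE $\mu=\mu_\phi$. For $u\ge0$, let
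$$a(u)=\phi^*(u)-u,\qquad b(u)=\phi^*(-u)+u,$$
and set both functions to zero for $u\le0$. They are convex and nondecreasing, and $b$ is 1-Lipschitz. The function $a$ may take the value $+\infty$. We have $\mu(X)=\inf G$, where
$$G(v)=\mathbb Ef(X,v),\qquad f(x,v)=x+b(v-x)+a(x-v).$$
The convex function $G$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[1,\infty)$. Since $X\ge0$,
$$G(v')\le G(v)+b(v')-b(v)\le G(v)+v'-v\qquad(v'\ge v).\tag{3}$$

For $r\ge2$, call $\varepsilon$ *$r$-admissible* if $\varepsilon\ge1/r$ and
$$a(1-v)\,b(v)\le(\varepsilon r)^2\quad\text{whenever }b(v)\ge\varepsilon.\tag{4}$$
Let $\varepsilon_\phi(r)$ be the infimum of the $r$-admissible numbers.

**Proposition 3.1.** *For $r\ge2$, we have $\varepsilon_\phi(r)\le4\omega_\mu(2/r)$.*

**Proof.** Let $\varepsilon=4\omega_\mu(2/r)$, so that $\varepsilon\ge2/r$ by (2). Condition (4) is trivial for $v\ge1$. Take $v<1$ with $b(v)\ge\varepsilon$, and set $n=\lfloor b(v)/\varepsilon\rfloor$ and $p=(n/r)^2\le1/4$. A Bernoulli($p$) loss $Y$ satisfies
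$$\min\{\tfrac34b(v),\,p\,a(1-v)\}\le\inf_u\{(1-p)b(u)+p\,a(1-u)\}\le\mu(Y)\le\omega_\mu(2n/r)\le\frac{n\varepsilon}4.$$
The first entry of the minimum exceeds $n\varepsilon/4$. Hence $a(1-v)\le\varepsilon r^2/(4n)$, and (4) follows from $b(v)\le2n\varepsilon$. □

A plain search for the minimizer of $G$ would cost a logarithmic factor. We avoid it by observing $G$ at all relevant points at once, with Brownian noise on a logarithmic time scale.

**Theorem 3.2.** *If $\varepsilon$ is $r$-admissible, then $O(r)$ queries suffice to estimate $\mu_\phi(X)$ within $16\varepsilon$ with probability at least $3/4$.*

**Proof.** If $b(1)\le\varepsilon$, then $\mathbb EX\le\mu(X)\le G(1)\le\mathbb EX+\varepsilon$, and we apply Theorem 3.1 to $Z(x)=x/\varepsilon$. So assume $b(1)>\varepsilon$. In particular, $\varepsilon<1$.

*Step 1: controlling the variance.* Put $v_0=0$. For $n\ge1$, define $v_n$ by $b(v_n)=n\varepsilon$, and let
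$$D_n(x)=a(x-v_n)-a(x-v_{n+1}).$$
By (4), $0\le D_n\le\varepsilon r^2/n$. A threshold test of $D_n$ at level $\varepsilon$, with failure probability $1/(200n^2)$, costs $O(rn^{-1/2}\log(2n))$ queries. For $n\ge r$ we have $v_n\ge1$ and $D_n=0$, and we answer "small" at no cost.

Test $n=1,2,4,\dots$ until the answer is "small", and then bisect. This finds a "small" index $n$ such that either $n=1$ or $n-1$ is "large". The total cost is $O(r\sum_i(i+1)^22^{-i/2})=O(r)$. All answers are valid with probability at least $0.99$, and we assume that they are.

If $n>1$, then $G(v_n)-G(v_{n-1})\le\varepsilon-\mathbb ED_{n-1}(X)<0$. In either case, therefore, $\mu(X)=\inf_{v\ge v_{n-1}}G(v)$. Put $w=v_{n+1}$, and let $u^*\in[w,w+1]$ minimize $G$ on $[w,\infty)$. By (3),
$$G(u^*)\le\mu(X)+2\varepsilon.\tag{5}$$

Let $F(x)=a(x-w)$. Convexity of $b$ makes the gaps $v_{i+1}-v_i$ nonincreasing. Convexity of $a$ then makes $D_i(x)$ nonincreasing in $i$. For each integer $j\ge1$,
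$$F(x)\le(j-1)D_n(x)+a(1-v_{n+j})\le(j-1)D_n(x)+\varepsilon r^2/j.$$
Take $j=\lceil r\sqrt{\varepsilon/D_n(x)}\rceil$, or let $j\to\infty$ if $D_n(x)=0$. This gives $F^2\le4\varepsilon r^2D_n$, and so
$$\mathbb EF(X)^2\le8\varepsilon^2r^2.\tag{6}$$

*Step 2: locating a near-minimizer.* Let $t_i=i\varepsilon$ and $u_i=w+e^{-t_i}$ for $0\le i\le J$, where $J$ is the first index with $e^{-t_J}\le\varepsilon$. Define
$$Z_i(x)=\varepsilon^{-3/2}\big(f(x,u_i)-f(x,u_{i-1})\big),\qquad1\le i\le J.$$
The increments of $a(x-u_i)$ are nonnegative and sum to at most $F(x)$. By convexity, each is at most $(e^\varepsilon-1)F(x)\le2\varepsilon F(x)$. The increments of $b(u_i-x)$ have the opposite sign, size at most $\varepsilon$, and total size at most 1. Hence $\|Z\|^2\le(2F^2+1)/\varepsilon^2$, and (6) gives $\mathbb E\|Z(X)\|^2\le17r^2$.

Apply Theorem 3.1 and take partial sums. With $O(r)$ queries we observe
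$$\hat G_i=G(u_i)-G(u_0)+\varepsilon B(t_i),\qquad0\le i\le J,$$
where $B$ is a standard Brownian motion. Choose $\hat\imath$ to minimize $\hat G_i+\varepsilon t_i$.

Write $z_i=(G(u_i)-G(u^*))/\varepsilon$, and let $j$ be the first index with $z_j\le1$. The interval $[u^*,u^*+\varepsilon]$ contains a grid point, so (3) shows that $j$ exists and that $u_j\ge u^*$. For $i<j$, convexity gives
$$z_i\ge\frac{u_i-u^*}{u_{j-1}-u^*}\ge\frac{u_i-w}{u_{j-1}-w}\ge e^{t_j-t_i-1}.\tag{7}$$

With probability at least $1-4e^{-6}>0.99$, we have $|B(t)-B(t_j)|\le3+|t-t_j|$ for all $t\ge0$. On this event, comparing $\hat\imath$ with $j$ yields
$$z_{\hat\imath}\le4+2(t_j-t_{\hat\imath})^+.$$
If $\hat\imath<j$, then (7) gives $z_{\hat\imath}\le6+2\log z_{\hat\imath}$. In all cases, $z_{\hat\imath}\le11$.

*Step 3: evaluation.* Apply Theorem 3.1 to the scalar function $(f(x,u_{\hat\imath})-b(u_{\hat\imath}))/\varepsilon$. It lies in $[0,(1+F(x))/\varepsilon]$, so its second moment is at most $18r^2$. This estimates $G(u_{\hat\imath})$ within $3\varepsilon$ with probability at least $0.98$.

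With (5), the total error is at most $2\varepsilon+11\varepsilon+3\varepsilon$. The failure probabilities sum to less than $1/4$. □

## 4. A bound for convex risk measures via CVaR

A general risk measure has no one-parameter formula. In view of (1), we estimate CVaR at all levels together and return a distribution.

**Theorem 4.1.** *Let $h=2^{-K/2}$ for an integer $K\ge2$. There are algorithms, independent of the risk measure, that output the law of a loss $\hat X\in[0,1]$ with the following guarantees.*

(a) *With $O(K/h)$ queries and probability at least $3/4$, every convex risk measure satisfies*
$$|\mu(\hat X)-\mu(X)|\le\omega_\mu(X;5h)+Ch.$$

(b) *With $O(\sqrt K/h)$ queries and probability at least $3/4$, every coherent risk measure satisfies*
$$|\mu(\hat X)-\mu(X)|\le C\omega_\mu(h).$$

**Proof.** The two algorithms differ only in a noise level $s\le h$. We first describe their common part.

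Put $n=2^K=h^{-2}$. Let $X^\circ$ equal 1 with probability $h^2$, independently of $X$, and equal $X$ otherwise. Then $d_H(X,X^\circ)\le2h$. Let $X'$ be $X^\circ$ rounded up to the grid $\{0,1/n,\dots,1\}$. One query to $X$ simulates a query to $X'$. Write
$$S(t)=\mathbb P(X'>t),\qquad\pi(t)=\int_t^1S=\mathbb E(X'-t)^+.$$
Note that $S(t)\ge h^2$ for $t<1$.

Run the quantile estimator on $X'$ at $p=2^{-k}$, for $k=1,\dots,K$, with failure probabilities $2^{k-K}/200$. This costs $O(1/h)$ queries, and all runs succeed with probability at least $0.99$. Condition on successful outputs $t_1,\dots,t_K$, and put $t_0=0$.

For a grid point $t<1$, let $k(t)=\max\{k:t_k\le t\}$ and $\bar S(t)=2^{-k(t)}$. Extend $\bar S$ as a right-continuous step function with $\bar S(1)=0$, and put $\bar\pi(t)=\int_t^1\bar S$. The function $\bar S$ is nonincreasing. With $C_0=2/c_0$,
$$S\le\bar S\le C_0S,\qquad\pi\le\bar\pi\le C_0\pi.\tag{8}$$
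The upper bound follows from $t<t_{k(t)+1}$ when $k(t)<K$, and from $S\ge h^2$ when $k(t)=K$.

Apply Theorem 3.1 to the vector with coordinates
$$Z_t(x)=\frac{\mathbf 1\{x>t\}}{s\sqrt{n\bar\pi(t)}},$$
indexed by the grid points $t<1$. At these points $4^{-K}\le\bar\pi\le1$, so
$$s^2\,\mathbb E\|Z(X')\|^2\le\sum_t\frac{\bar\pi(t)-\bar\pi(t+1/n)}{\bar\pi(t)}\le1+\log4^K\le3K.$$
The cost is therefore $O(\sqrt K/s)$. Rescaling and summing the output gives, at all grid points,
$$\hat\pi(t)=\pi(t)+sW(t),\qquad W(t)=\sum_{t\le u<1}\sqrt{\bar\pi(u)/n}\;\xi_u,$$
where $u$ runs over the grid and the $\xi_u$ are independent standard normals.

Call a grid point $t$ *eligible* for $\alpha$ if $\bar S(t)\le C_0\alpha$. By (8), this includes every $t$ with $S(t)\le\alpha$. Define
$$\hat L(\alpha)=\min\{\alpha t+\hat\pi(t):t\text{ eligible for }\alpha\}.$$
Taking $t=1$ shows that $\hat L(\alpha)\le\alpha$. The least concave nondecreasing majorant of $\hat L$ that vanishes at 0 thus has slopes in $[0,1]$. It equals $L_{\hat X}$ for a loss $\hat X\in[0,1]$, whose law we output.

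*Case (a).* Take $s=h/(320C_0\sqrt K)$. We will place $\hat X$, up to a small shift, between two losses close to $X$.

Let $I_k=\{t:k(t)=k\}$, and let $W_k$ be the part of the sum $W$ with $u\in I_k$. Then $\operatorname{Var}W_k(t)\le2^k\bar\pi(t)^2$. For $k\ge1$, put
$$\zeta_k=\max_{t\in I_k}\frac{|W_k(t)|}{2^{k/2}\bar\pi(t)},$$
with $\zeta_k=0$ if $I_k$ is empty.

Split each $I_k$ into pieces on which $\bar\pi$ stays in one interval $(2^{-j-1},2^{-j}]$. By Doob's inequality, each piece contributes at most 16 to $\mathbb E\zeta_k^2$. Both $k$ and $j$ are monotone in $t$, so there are at most $4K$ pieces in all. Markov's and Kolmogorov's inequalities now give, with probability at least $0.98$,
$$\sum_{k\ge1}\zeta_k^2\le6400K,\qquad\max_t|W_0(t)|\le10.$$

On this event, set $\beta_k=2C_0s2^{k/2}\zeta_k$ and
$$R(p)=\sum_{k=1}^K\beta_k\big(\min\{p,2^{-k}\}-2^{-k}p\big),\qquad0\le p\le1.$$
We have $R(0)=R(1)=0$ and $\sum\beta_k^22^{-k}\le h^2/4$. Consequently,
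$$|R'|\le\sum_k\beta_k<1,\qquad\int_0^1(R')^2\le\sum_{j,k}\beta_j\beta_k2^{-\max(j,k)}\le6\sum_k\beta_k^22^{-k}\le\tfrac32h^2.\tag{9}$$

For $k\ge1$ and $t\in I_k$, (8) gives
$$s|W_k(t)|\le\frac{\beta_k}2\int_t^1S\,\mathbf 1\{S\le2^{-k}\}.$$
This also holds below $I_k$, where $W_k$ is constant, and above $I_k$, where it vanishes. The $k$th term of $R(p)$ is at least $\frac12\beta_kp\,\mathbf 1\{p\le2^{-k}\}$. Moreover, $W_0$ vanishes outside $I_0$, and the points of $I_0$ are eligible only if $\alpha\ge1/C_0$. With $\kappa=10C_0h$, every $t$ eligible for $\alpha$ therefore satisfies
$$|\hat\pi(t)-\pi(t)|\le\int_t^1R(S(u))\,du+\kappa\alpha.\tag{10}$$

Write $X^\circ=q(V)$ in law, with $q$ nonincreasing and $V$ uniform. Let $V_\pm$ have density $1\pm R'$, and let $Y_\pm$ be $q(V_\pm)$ rounded up to the grid. Applying $q$ cannot increase Hellinger distance, so (9) gives $d_H(q(V_\pm),X^\circ)\le3h$. Hence
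$$|\mu(Y_\pm)-\mu(X)|\le\omega_\mu(X;5h)+h^2.$$

The survival function of $Y_\pm$ is $S\pm R(S)$. The minimum defining $L_{Y_+}(\alpha)$ is attained at the first grid point where $S+R(S)\le\alpha$, and this point is eligible. Thus (10) implies
$$L_{Y_--\kappa}\le\hat L\le L_{Y_++\kappa}.$$
The right side is concave, nondecreasing and zero at 0, so the same inequalities hold for $L_{\hat X}$. Now (1) proves (a).

*Case (b).* Take $s=h$. For $k\ge0$, let $\tau_k$ be the first grid point eligible for $2^{-k}$, and put $M_k=\max_{t\ge\tau_k}|W(t)|$. A minimizer defining $L_{X'}(\alpha)$ is eligible for $\alpha$, so
$$|\hat L(\alpha)-L_{X'}(\alpha)|\le hM_k\qquad\text{for }2^{-k-1}<\alpha\le2^{-k}.\tag{11}$$
Also, $M_k=0$ unless $2^kh^2\le C_0$. Monotonicity of $\bar S$ gives
$$\operatorname{Var}W(t)=n^{-2}\sum_{t\le u\le u'<1}\bar S(u')\le\Big(\int_t^1\sqrt{\bar S}\Big)^2.$$
By Doob's inequality,
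$$\mathbb E\sum_k2^{k/2}M_k\le2\int_0^1\sqrt{\bar S(u)}\sum_{k:\,2^k\le C_0/\bar S(u)}2^{k/2}\,du\le7\sqrt{C_0}.$$
Thus $\sum_k2^{k/2}M_k\le700\sqrt{C_0}$ with probability at least $0.99$.

Fix such an outcome. Realize $X'$ and $\hat X$ as nonincreasing functions of one uniform variable $V$, and put
$$E=\sum_k2^{k+1}hM_k\mathbf 1\{V\le2^{-k}\}.$$
By (11), $|\hat L-L_{X'}|\le L_E$. Hence $L_{\hat X}\le L_{X'+E}$ and $L_{X'}\le L_{\hat X+E}$. Using (1), coherence and (2), we obtain
$$|\mu(\hat X)-\mu(X')|\le\mu(E)\le\sum_k2^{k+1}hM_k\,\omega_\mu(2^{1-k/2})\le C\omega_\mu(h)\sum_k2^{k/2}M_k.$$
Finally, $|\mu(X')-\mu(X)|\le\omega_\mu(2h)+h^2\le5\omega_\mu(h)$. □

## 5. Lower bounds via polynomials

We use a form of the polynomial method [3] for oracles that are close to one another. Truncated expansions of this kind are familiar from the study of fractional queries [12].

**Proposition 5.1.** *Let $x\mapsto A_x$ be a real-linear map from $\mathbb R^K$ to the skew-Hermitian operators on $H$, and let $\mathcal O_x=e^{A_x}\mathcal O_0$. Let $P(x)$ be the probability of a fixed output event of a $T$-query algorithm run on $\mathcal O_x$. For every integer $D\ge1$, there is a real polynomial $q$ of degree at most $D$ such that*
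$$|P(x)-q(x)|\le100^{-D}\quad\text{whenever }\|A_x\|\le D/(600T).$$

**Proof.** After measurements are deferred, $P(x)$ is a matrix entry of a product of fixed contractions and $2T$ exponentials. Each exponent is linear in $x$ and has norm at most $\|A_x\|$. The terms of degree $j$ therefore total at most $(2T\|A_x\|)^j/j!$ in absolute value. For $j>D$, this is at most $(e/300)^j\le100^{-j}$. Let $q$ be the real part of the sum of the remaining terms. □

At constant $\delta$, the next result is the usual two-point bound, which is governed by Hellinger distance in the quantum setting as well [4]. To obtain the dependence on $\delta$, we use the whole arc between two laws.

**Theorem 5.1.** *For every convex risk measure, every $T\ge1$ and every $0<\delta\le1/4$,*
$$e_\mu(T,\delta)\ge c\,\omega_\mu\big(\log(1/\delta)/T\big).$$

**Proof.** By (2) and a median of constantly many runs, it suffices to treat $\delta\le1/100$. Let $D=\lfloor\log_{100}(1/\delta)\rfloor$. Take two laws $p_0,p_1$ at distance $\gamma\le D/(600T)$ whose risks differ by $\Delta>0$. Let $A$, of norm $\gamma$, generate the plane rotation from $\sqrt{p_0}$ to $\sqrt{p_1}$. Let $\mathcal O_0$ prepare $\sqrt{p_0}$, and consider the oracles $e^{xA}\mathcal O_0$ for $x\in\{0,1/(2D),\dots,1\}$.

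Let $m$ be the median of their $2D+1$ risks. The risk at one endpoint differs from $m$ by at least $\Delta/2$. Suppose that it is larger; the other case is symmetric.

Assume that an algorithm achieves an accuracy $\varepsilon<\Delta/4$. The event $\hat\mu>m+\Delta/4$ then has probability at most $\delta$ at $D+1$ grid points, and at least $1-\delta$ at that endpoint. The polynomial of Proposition 5.1 satisfies $|q|\le2\cdot100^{-D}$ at those grid points. By Lagrange interpolation, on all of $[0,1]$,
$$|q|\le2\cdot100^{-D}\sum_{j=0}^D\frac{(2D)^D}{j!\,(D-j)!}\le2\Big(\frac{4e}{100}\Big)^D<\frac14.$$
But $q\ge0.98$ at the endpoint, a contradiction. Hence $e_\mu(T,\delta)\ge\frac14\omega_\mu(D/(600T))$, and (2) completes the proof. □

**Corollary 5.1.** *Let $T\ge1$, $0<\delta\le1/4$ and $r=T/\log(1/\delta)$. Then*
$$c\,\omega_\mu(1/r)\le e_\mu(T,\delta)\le C\,\omega_\mu(1/r)\times\begin{cases}1&\text{if }\mu\text{ is an OCE},\\\sqrt{\log(2+r)}&\text{if }\mu\text{ is coherent},\\\log(2+r)&\text{if }\mu\text{ is convex}.\end{cases}$$
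*For an OCE and $r\ge2$, we also have $\omega_\mu(1/r)\asymp\varepsilon_\phi(r)$.*

**Proof.** If $r$ is below a constant, the upper bounds are trivial by (2). Otherwise, take the median of $O(\log(1/\delta))$ runs, each with a budget of order $r$. For an OCE, use Proposition 3.1 and Theorem 3.2. In the other two cases, use Theorem 4.1 with $h\asymp\sqrt{\log r}/r$ or $h\asymp(\log r)/r$. Then apply (2).

For the last claim, Proposition 3.1 gives one inequality. Comparing Theorems 3.2 and 5.1 gives the other. □

Two examples illustrate formula (4).

*CVaR.* Here $a(1-v)b(v)=(\alpha^{-1}-1)v(1-v)$ on $[0,1]$, so the minimax error is of order $\min\{1,1/(r\sqrt\alpha)\}$. For losses in $[0,U]$ and $\varepsilon\le cU$, the optimal number of queries is
$$\Theta\Big(\frac{U}{\varepsilon\sqrt\alpha}\log\frac1\delta\Big).$$
Thus the best deviation probability decays exponentially in $\sqrt\alpha\,(\varepsilon/U)T$. The exponent for samples in [8,20] is $\alpha(\varepsilon/U)^2N$.

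*Exponential loss.* Let $\mu(X)=\theta^{-1}\log\mathbb Ee^{\theta X}$ with $\theta\ge2$. The supremum of $a(1-v)b(v)$ is of order $e^\theta/\theta^2$, and this order is attained at $v=1/\theta$. For $r\ge3e^{\theta/2}$, the minimax error is of order $e^{\theta/2}/(\theta r)$.

We now show that the two logarithmic factors are necessary. The construction hides one bit in each of about $\log T$ tail probabilities, and makes the risk depend on these bits through a function of high degree.

**Theorem 5.2.** *For every sufficiently large $T$, there is a coherent risk measure with*
$$\omega_\mu(1/T)\le C/T,\qquad e_\mu(T,1/4)\ge c\sqrt{\log T}/T,$$
*and there is a convex risk measure with*
$$\omega_\mu(1/T)\le C/T,\qquad e_\mu(T,1/4)\ge c(\log T)/T.$$

**Proof.** Put $K=\lfloor\frac1{10}\log_2T\rfloor$ and $\eta=10^{-6}\sqrt K/T$. For $1\le k\le K$, let $\rho_k=4^{-K-k}$. Note that $\rho_K\ge T^{-2/5}$.

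*Step 1: the losses.* For $x\in\{\pm1\}^K$, define
$$\psi_x=\rho_0|0\rangle+\sum_{k=1}^K\big[(\rho_k+\eta x_k)|k,+\rangle+(\rho_k-\eta x_k)|k,-\rangle\big].$$
The normalizing coefficient $\rho_0>0$ does not depend on $x$. Given $0\le z_1<\dots<z_{K+1}\le1$, assign the loss 0 to $|0\rangle$, the loss $z_k$ to $|k,-\rangle$, and the loss $z_{k+1}$ to $|k,+\rangle$. The resulting loss $X_x$ satisfies
$$\mathbb P(X_x>t)=S_{x,k}:=s_k+2\eta\rho_kx_k\qquad(z_k\le t<z_{k+1}),$$
where, for large $T$,
$$s_k=\rho_k^2+\eta^2+2\sum_{j>k}(\rho_j^2+\eta^2)\in[\rho_k^2,\,1.2\rho_k^2].$$

Let $\varphi_x=(2K)^{-1/2}\sum_kx_k(|k,+\rangle-|k,-\rangle)$ and $\gamma=\arcsin(\eta\sqrt{2K})$. Then $\psi_x=\cos\gamma\,\psi_0+\sin\gamma\,\varphi_x$ for a fixed unit vector $\psi_0$ orthogonal to all $\varphi_x$. So $\psi_x=e^{A_x}\psi_0$, where
$$A_x=\gamma\big(|\varphi_x\rangle\langle\psi_0|-|\psi_0\rangle\langle\varphi_x|\big)$$
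is linear in $x$ and has norm $\gamma\le2\cdot10^{-6}K/T$. Proposition 5.1 therefore applies with $D=\lfloor K/100\rfloor$.

*Step 2: functions that read one bit each.* For $y\in\{\pm1\}^K$, let
$$g_{k,y}(p)=\frac{s_k}{\rho_k}\min\Big\{\frac{4p}{s_k},\ 2+\frac{3+y_k}4\Big(\frac p{s_k}-1\Big),\ 3\Big\}.$$
This function is concave, nondecreasing, zero at 0 and $(4/\rho_k)$-Lipschitz. It is bounded by $4\rho_k$ and constant for $p\ge3s_k$. It does not depend on $y$ outside $(s_k/3,3s_k)$, and hence not at $p=S_{x,j}$ for $j\ne k$. At the remaining point,
$$g_{k,y}(S_{x,k})=\tfrac12\eta x_ky_k+(\text{a term free of }y).\tag{12}$$

We claim that, for laws $p,q$ at distance at most $1/T$ and any sets $B_1,\dots,B_K$,
$$\sum_k\big|g_{k,y}(p(B_k))-g_{k,y}(q(B_k))\big|\le\begin{cases}C\sqrt K/T&\text{in general},\\C/T&\text{if all }B_k\text{ are equal}.\end{cases}\tag{13}$$
Put $\nu=\min(p,q)$ and $d=|\sqrt p-\sqrt q|$. Then $|p-q|=2d\sqrt\nu+d^2$ and $\|d\|_2\le1/T$. Only the indices in $\mathcal J=\{k:\nu(B_k)<3s_k\}$ contribute. By Cauchy–Schwarz, the sum is at most
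$$\frac8T\Big\|\sum_{k\in\mathcal J}\rho_k^{-1}\mathbf 1_{B_k}\Big\|_{L^2(\nu)}+\frac{C}{T^2\rho_K}.$$
The squared norm is at most $4\sum_{j,k}4^{-|j-k|}\le7K$. If the sets coincide, a geometric sum bounds the norm by 3. The last term is $O(1/T)$. This proves (13).

*Step 3: risk measures that read correlations.* We construct $\mu_y$ with $\omega_{\mu_y}(1/T)\le C/T$ and
$$\Big|\mu_y(X_x)-\beta(x)-\Delta\,\frac{x\cdot y}K\Big|\le\frac\Delta{20},\tag{14}$$
where $\beta$ does not depend on $y$.

In the coherent case, take $z_k=(k-1)/K$ and
$$g_y(p)=\Big(1-\sum_kg_{k,y}(1)\Big)p+\sum_kg_{k,y}(p).$$
This is a concave distortion, so it defines a coherent risk measure, with $\mu_y(X)=\int_0^\infty g_y(\mathbb P(X>t))\,dt$ for $X\ge0$. The second bound in (13) controls the modulus. Equation (12) gives (14) with $\Delta=\eta/2$.

In the convex case, take $z_k=1-2^{-k}$ and
$$\Psi_y(X)=\frac1{\sqrt K}\sum_k2^k\int_{z_k}^\infty g_{k,y}(\mathbb P(X>t))\,dt,\qquad\mu_y(X)=\mathbb EX+\Psi_y(X-\mathbb EX).$$
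Each integral is a concave-distortion functional of $(X-z_k)^+$, so $\Psi_y$ is convex and nondecreasing. It is 1-Lipschitz under constant shifts, because $\sum_k2^k\cdot4\rho_k\le1$. It follows that $\mu_y$ is nondecreasing, and thus a convex risk measure.

To bound its modulus, take two laws on $[0,1]$ at distance at most $1/T$. Their means differ by at most $1/T$. At a cost of $2/T$, we may therefore use the same mean $m\ge0$ for both. The $k$th summand of $\sqrt K\,\Psi_y(X-m)$ equals
$$\int_0^1g_{k,y}\big(\mathbb P(X>m+z_k+2^{-k}u)\big)\,du.$$
The first bound in (13), applied for each $u$, gives $\omega_{\mu_y}(1/T)\le C/T$.

For $X_x$, the mean satisfies $m\le16^{-K}$. The probability in the last display equals $S_{x,k}$ on a set of $u$ of length $\frac12-2^km$. Elsewhere it is 0 or $S_{x,j}$ with $j>k$. So (12) gives (14) with $\Delta=\eta\sqrt K/4$.

*Step 4: a maximum of high degree.* Greedy selection and Hoeffding's inequality give at least $e^{K/8}$ sign vectors whose pairwise inner products are at most $K/2$. The losses $X_x$ are within distance $2\gamma$ of one another. By (2) and (14), the range of $\beta$ is covered by $O(K)$ intervals of length $\Delta/10$. We may therefore retain a set $\mathcal C$ of at least $e^{K/9}$ of these vectors on which $\beta$ stays in one interval $[\beta_0,\beta_0+\Delta/10]$.

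The polynomials of degree at most $D$ on $\{\pm1\}^K$ form a space of dimension at most $(100e)^{K/100}<e^{K/9}$. Some nonzero $\lambda:\mathcal C\to\mathbb R$ is therefore orthogonal to all of them. Being orthogonal to constants, it takes both signs. Define
$$\mu=\max\{\mu_y:\lambda(y)>0\}.$$
Taking the maximum preserves convexity, coherence where it holds, and the bound on the modulus. By (14),
$$\mu(X_x)\ge\beta_0+0.95\Delta\ \text{ if }\lambda(x)>0,\qquad\mu(X_x)\le\beta_0+0.65\Delta\ \text{ if }\lambda(x)<0.$$

A $T$-query estimator with accuracy $\Delta/10$ and confidence $3/4$ would distinguish these two cases. Proposition 5.1 would then give a polynomial $q$ of degree at most $D$ such that $q-\frac12$ has the sign of $\lambda$ wherever $\lambda\ne0$. This contradicts $\sum_x\lambda(x)(q(x)-\frac12)=0$. Hence $e_\mu(T,1/4)\ge\Delta/10$, which is the claimed bound in both cases. □

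In the coherent example, $g_y'(p)\le C/\sqrt p$ for every $y$. The empirical version $S_N$ of a probability $S$, from $N$ independent samples, satisfies $\mathbb E|\sqrt{S_N}-\sqrt S|\le N^{-1/2}$. The ordinary plug-in estimator thus has mean error $O(N^{-1/2})$. For this risk measure, $T^2$ samples are more accurate than any $T$-query algorithm by a factor of order at least $\sqrt{\log T}$.

## 6. Conclusions

For bounded losses, the Hellinger modulus determines the quantum estimation error of every OCE up to universal constants. It does so for coherent and convex risk measures up to factors $\sqrt{\log T}$ and $\log T$, which cannot be improved uniformly over these classes. Several questions remain:

1. *Spectral risk measures.* The hard coherent example is a maximum of spectral risk measures. We do not know whether a single spectral risk measure can force an unbounded overhead.
2. *Gate complexity.* The unitary in Theorem 3.1 is specified through inner products. We have not bounded the size of a circuit that implements it.
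3. *Optimization.* It would be valuable to have equally sharp quantum bounds for minimizing a convex risk measure over portfolios, including the dependence on the number of assets.

## References

[1] P. Artzner, F. Delbaen, J.-M. Eber, D. Heath, Coherent measures of risk, Math. Finance 9 (1999).

[2] D. Bartl, L. Tangpi, Non-asymptotic convergence rates for the plug-in estimation of risk measures, arXiv:2003.10479.

[3] R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf, Quantum lower bounds by polynomials, J. ACM 48 (2001).

[4] A. Belovs, Quantum algorithms for classical probability distributions, in: Proc. ESA, 2019.

[5] A. Belovs, D. Yolcu, One-way ticket to Las Vegas and the quantum adversary, arXiv:2301.02003.

[6] A. Ben-Tal, M. Teboulle, An old-new concept of convex risk measures: the optimized certainty equivalent, Math. Finance 17 (2007).

[7] G. Brassard, P. Høyer, M. Mosca, A. Tapp, Quantum amplitude amplification and estimation, Contemp. Math. 305 (2002).

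[8] D.B. Brown, Large deviations bounds for estimating conditional value-at-risk, Oper. Res. Lett. 35 (2007) 722–730.

[9] A. Cornelissen, Y. Hamoudi, S. Jerbi, Near-optimal quantum algorithms for multivariate mean estimation, in: Proc. STOC, 2022.

[10] D.L. Donoho, R.C. Liu, Geometrizing rates of convergence, II, Ann. Statist. 19 (1991).

[11] H. Föllmer, A. Schied, Convex measures of risk and trading constraints, Finance Stoch. 6 (2002).

[12] R. Cleve, D. Gottesman, M. Mosca, R.D. Somma, D. Yonge-Mallo, Efficient discrete-time simulations of continuous-time quantum query algorithms, in: Proc. STOC, 2009.

[13] Y. Hamoudi, Quantum sub-Gaussian mean estimator, in: Proc. ESA, 2021.

[14] S.P. Jordan, Fast quantum algorithm for numerical gradient estimation, Phys. Rev. Lett. 95 (2005).

[15] E. Jouini, W. Schachermayer, N. Touzi, Law invariant risk measures have the Fatou property, Adv. Math. Econ. 9 (2006).

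[16] R. Kothari, R. O'Donnell, Mean estimation when you have the source code; or, quantum Monte Carlo methods, in: Proc. SODA, 2023.

[17] Y. Li, Sample average approximation for distributionally robust optimization with $\phi$-divergences, arXiv:2604.10855.

[18] A. Montanaro, Quantum speedup of Monte Carlo methods, Proc. R. Soc. A 471 (2015).

[19] R.T. Rockafellar, S. Uryasev, Optimization of conditional value-at-risk, J. Risk 2 (2000).

[20] Y. Wang, F. Gao, Deviation inequalities for an estimator of the conditional value-at-risk, Oper. Res. Lett. 38 (2010).

[21] S. Woerner, D.J. Egger, Quantum risk analysis, npj Quantum Inf. 5 (2019).

[22] Quantum algorithms for risk-sensitive bandits: matching upper and lower bounds for quantum CVaR estimation, arXiv:2612.30689, 2026.
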